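# Bayesian Inconsistency for Overdifferenced Fractional Noise: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grazian (2024) estimates a memory parameter $d\in(-1,1/2)$ by a log-periodogram regression with a mean-zero kernel stick-breaking prior on the errors. Consistency is obtained there for independent observations that follow the regression exactly, under a bound on the error variance. We study how far this conclusion extends to the untapered periodogram of a Gaussian ARFIMA$(0,d_0,0)$ series with $-1<d_0<-1/2$. Our prior has a squared exponential kernel, the hierarchical kernel width of Grazian's numerical work, beta distributed mixing proportions, and no variance bound.

Suppose that $n^\kappa$ frequencies are used, and put $\kappa_0=1-1/(2|d_0|)$. Least squares is consistent for $\kappa_0<\kappa<1$. We prove that the posterior concentrates at $d_0$ when $2\kappa_0<\kappa<1$, but at zero when $\kappa_0<\kappa<2\kappa_0$. Hence no exponent $\kappa\in(0,1)$ makes this posterior consistent for every $d_0$. A sufficiently large fixed variance bound restores consistency for all $\kappa_0<\kappa<1$, and so does an inverse gamma kernel width with fixed parameters.

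*Keywords:* antipersistence, kernel stick-breaking processes, log-periodogram, posterior inconsistency, spectral leakage

## 1. Introduction

A stationary series has memory parameter $d$ if its spectral density behaves like a multiple of $\lambda^{-2d}$ near the origin. Positive values describe long memory and negative values describe antipersistence. Values in $(-1,-1/2)$ arise when a stationary long memory series is differenced, for example to remove a suspected trend.

Geweke and Porter-Hudak (1983) estimate $d$ by least squares from the logarithm of the periodogram
$$
I(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{it\lambda}\Big|^2
$$
at the lowest Fourier frequencies. Robinson (1995) gives the asymptotic theory for Gaussian series with $|d|<1/2$.

Grazian (2024) proposes a Bayesian version on the larger range $(-1,1/2)$. The regression errors follow an infinite normal mixture whose weights vary with frequency and whose mean is zero. The accompanying consistency theorem assumes independent, identically distributed observations, an exactly linear conditional mean, and a prior that bounds the error variance. An actual periodogram satisfies the first two assumptions only approximately, and no variance bound appears in the prior described for the numerical work.

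We show that these differences can change the limit of the posterior, even for Gaussian fractional noise. When $d_0<-1/2$, leakage from higher frequencies dominates roughly the first
$$
m_0=n^{\kappa_0},\qquad \kappa_0=1-\frac1{2|d_0|},
$$
ordinates. Least squares recovers $d_0$ once the number $m$ of frequencies exceeds $m_0$ by a power of $n$. For the unrestricted hierarchical prior specified in Section 3, the threshold is $m_0^2$. Between the two thresholds the affected ordinates are a vanishing fraction of the data, yet the posterior concentrates at $d=0$. With $m=n^{0.8}$, this happens for every $d_0\in(-1,-5/6)$.

Section 2 discusses earlier work. Section 3 specifies the model and states the theorems. Section 4 evaluates the threshold for common choices of $m$, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Leakage and Bayesian methods for log-periodogram regression

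Hurvich and Ray (1995) studied the failure of the usual periodogram approximation for noninvertible series and its effect on log-periodogram regression. Shimotsu and Phillips (2006) showed that, below $-1/2$, the behaviour of the local Whittle estimator depends on how many frequencies are used. Tapering is the standard remedy (Hurvich and Chen, 2000). The leakage phenomenon is therefore known, and our statement about least squares serves only as a benchmark.

Rousseau, Chopin and Liseo (2012) prove Bayesian consistency for long memory series using the exact Gaussian likelihood. The approach of Grazian (2024) is closer to regression with a conditional moment restriction. Its weights are those of Dunson and Park (2008), whose use in conditional density estimation is analysed by Norets and Pelenis (2014). The mean-restricted mixture and its consistency under a variance bound go back to Pelenis (2014). These regression results do not cover a model that fails on a small set of frequencies.

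Diaconis and Freedman (1986) showed that a nonparametric error prior can make the posterior of a location parameter inconsistent. Linero (2026) gives a recent elementary example of inconsistency. Both use priors on discrete distributions. Here the prior is on smooth densities, the data come from a standard Gaussian model, and the exponent separating the two limits is identified exactly.

Our proofs follow the testing and prior mass scheme of Schwartz (1965). They also use the corrected normal mixtures of Kruijer, Rousseau and van der Vaart (2010), a likelihood bound in the manner of Wong and Shen (1995), and the pairwise slopes of Theil (1950). We remove the dependence between ordinates by a change of measure, as Choudhuri, Ghosal and Roy (2004) do under short memory, with a relative entropy bound in place of contiguity.

## 3. Methods

Fix a pooling number $K\ge1$ and put
$$
\lambda_j=\frac{2\pi Kj}{n},\qquad x_j=\log\Big(4\sin^2\frac{\lambda_j}2\Big),\qquad y_j=\log\sum_{k=K(j-1)+1}^{Kj}I\Big(\frac{2\pi k}n\Big).
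$$
The working model is
$$
y_j=c-d\,x_j+u_j,\qquad \ell<j\le m. \tag{1}
$$
The errors are treated as independent, and $u_j$ has density $f(\cdot\mid\lambda_j)$, where
$$
f(u\mid\lambda)=\sum_{h\ge1}p_h(\lambda)\,b(u;\theta_h).
$$
An atom $\theta=(\alpha,\mu,\sigma_1,\sigma_2)$ indexes the mean-zero density
$$
b(u;\theta)=\alpha N(u;\mu,\sigma_1^2)+(1-\alpha)N\Big(u;-\frac{\alpha\mu}{1-\alpha},\sigma_2^2\Big).
$$
The weights are
$$
p_h(\lambda)=V_hw_h(\lambda)\prod_{l<h}\{1-V_lw_l(\lambda)\},\qquad w_h(\lambda)=e^{-(\lambda-\psi_h)^2/\xi^2}.
$$
We call $\psi_h$ a knot, $(V_h,\psi_h,\theta_h)$ a stick, and $\xi$ the kernel width. The prior is denoted by $\Pi$ and the posterior computed from (1) by $\Pi(\cdot\mid y)$.

### 3.1 Consistency properties

**Assumptions.**

1. $(X_t)$ is a Gaussian ARFIMA$(0,d_0,0)$ process with unit innovation variance and $-1<d_0<-1/2$. Its law is $P$.
2. $m=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and $0\le\ell\le n^{o(1)}$.
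3. Under $\Pi$, the quantities $c$, $d$, $\xi$, $(V_h)$, $(\psi_h)$ and $(\theta_h)$ are independent, with the following laws.
   - $c$ is normal and $d$ is uniform on $(-1,1/2)$.
   - The knots are i.i.d. uniform on $(0,\pi)$.
   - The $V_h$ are i.i.d. beta, given parameters that are fixed or have a proper prior.
   - The atoms are i.i.d. given a scale $\sigma_\mu>0$ that is fixed or has a proper prior. The variables $\alpha,\sigma_1^2,\sigma_2^2$ are independent, the first beta and the others inverse gamma, all with fixed parameters. Given these, $\mu$ is centred normal with variance $\sigma_\mu^2$ or $\sigma_\mu^2\sigma_1^2$.
4. $\xi\mid\nu\sim IG(3/2,\nu^2/2)$ and $\nu\sim\mathrm{Unif}(0,1)$.

Assumption 4 is the width prior used in the simulations and applications of Grazian (2024). Some other details have to be fixed by us. That paper leaves the law of $\alpha$ unspecified, and we take it to be beta. We use continuous knots, and let the first weight depend on $\lambda$ as in that paper's definition of the process. The squared exponential is the only kernel defined there. Its simulation section mentions a "double exponential" kernel without a formula, and we make no claim for other kernels.

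**Theorem 1.** *Let Assumptions 1–4 hold, put $\kappa_0=1-1/(2|d_0|)$, and let $\delta>0$.*

*(a) If $\kappa_0<\kappa<2\kappa_0$, then $\Pi(|d|<\delta\mid y)\to1$ in $P$-probability.*

*(b) If $2\kappa_0<\kappa<1$, then $\Pi(|d-d_0|<\delta\mid y)\to1$ in $P$-probability.*

In case (a) the posterior mean tends to zero, and equal-tailed credible intervals of any fixed level have coverage tending to zero.

The following heuristic explains the threshold. The lowest $m_0$ responses lie near a horizontal line. Ignoring this costs about $m_0$ in log-likelihood.

Alternatively, the mixture can use a narrow kernel and fit each window of $M$ frequencies separately. The zero-mean restriction does not prevent this, because an atom with $\alpha$ near one hides its mean in a remote component, as in Bahadur and Savage (1956). Fitting all windows costs about $m/M$ in log prior mass, and failing to resolve the first window costs about $M$. The sum is smallest, of order $\sqrt m$, when $M=\sqrt m$.

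If $\sqrt m\ll m_0$, the narrow kernel is preferred. The slope is then learned from comparisons within windows, and the most precise comparisons are among the nearly constant lowest responses.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\delta>0$. All limits are in $P$-probability.*

*(a) The least squares estimator of $d$ in (1) tends to $d_0$ if $\kappa>\kappa_0$, and to $0$ if $\kappa<\kappa_0$.*

*(b) Let $\kappa>\kappa_0$, let Assumption 4 hold, and fix $L>\pi^2/6$. If the prior is conditioned on*
$$
\mathcal V_L=\Big\{\sup_{0<\lambda\le\pi}\int u^2f(u\mid\lambda)\,du\le L\Big\},
$$
*then the posterior probability of $\{|d-d_0|<\delta\}$ tends to one.*

*(c) Let $\kappa>\kappa_0$. If $\xi$ is inverse gamma with fixed parameters, then $\Pi(|d-d_0|<\delta\mid y)\to1$, without a variance bound.*

Thus Theorem 1 does not contradict the consistency theorem of Grazian (2024). It shows that, for an actual periodogram, one cannot both remove the variance bound and adopt the hierarchical width without losing consistency.

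## 4. Common choices of the number of frequencies

Since $\kappa_0<1/2$, any $\kappa\in[1/2,1)$ makes least squares consistent throughout $(-1,-1/2)$. For these exponents, Theorem 1 places the change in the posterior limit at $d_0=-1/(2-\kappa)$.

| $m$ | Posterior tends to $0$ | Posterior tends to $d_0$ |
|---|---|---|
| $n^{1/2}$ | $-1<d_0<-2/3$ | $-2/3<d_0<-1/2$ |
| $n^{2/3}$ | $-1<d_0<-3/4$ | $-3/4<d_0<-1/2$ |
| $n^{4/5}$ | $-1<d_0<-5/6$ | $-5/6<d_0<-1/2$ |

For example, differencing fractional noise with memory $0.1$ gives $d_0=-0.9$ and $m_0=n^{4/9}$. With $m=n^{4/5}$, leakage dominates a fraction of order $n^{-16/45}$ of the responses. Least squares tends to $-0.9$, while the posterior concentrates at zero.

For any $\kappa\in(0,1)$, some $d_0$ has $\kappa/2<\kappa_0<\min(\kappa,1/2)$. Under Assumptions 3 and 4, therefore, no such exponent gives consistency over the whole parameter range.

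## 5. Conclusion

For overdifferenced Gaussian fractional noise, the unrestricted hierarchical mixture needs the square of the number of frequencies that least squares needs, on the scale of powers of $n$. Either modification in Theorem 2 removes this loss.

The results are asymptotic and do not indicate the sample size at which the wrong limit becomes visible. We have not treated the boundary $\kappa=2\kappa_0$, or the posterior for $\kappa\le\kappa_0$. Tapering, trimming a power of $n$ ordinates, and giving each stick its own width also lie outside our assumptions.

---

## SUPPLEMENTARY MATERIAL

Write $a=-d_0\in(1/2,1)$. Constants $C$ may change from line to line and do not depend on $n$ or $j$. Inequalities are asserted for large $n$. In $n^{O(\varepsilon)}$ the implied constant is absolute. The Hellinger distance is defined by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

### A. Reduction to independent responses

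Write $X_t=W_t-W_{t-1}$, where $W$ is Gaussian ARFIMA$(0,1-a,0)$. Put
$$
B=W_n-W_0,\qquad s(\lambda)=\{2\sin(\lambda/2)\}^a,\qquad \rho(\lambda)=\frac{\sqrt{K/n}\,|B|}{s(\lambda)},\qquad\rho_j=\rho(\lambda_j).
$$

**Lemma 1.** *There is a law $Q$ for $(B,y)$ with Kullback–Leibler divergence $d_{KL}(P,Q)\le C\log n$, under which $B$ keeps its distribution and*
$$
y_j=-\log2\pi-d_0x_j+\log\|\rho_j\mathbf e+Z_j\|^2. \tag{2}
$$
*Here $\mathbf e$ is a unit vector in $\mathbb R^{2K}$, and the $Z_j$ are i.i.d. $N(0,\frac12\mathrm{Id}_{2K})$ and independent of $B$.*

*Proof.* Let $z_k=e^{2\pi ik/n}$ and $\hat W_k=n^{-1/2}\sum_{t=1}^nW_tz_k^t$, and define $\hat X_k$ likewise. Summation by parts gives
$$
\hat X_k=(1-z_k)\hat W_k+z_kB/\sqrt n. \tag{3}
$$
Consider the centred Gaussian law under which $B$ and the $\hat W_k$, $0\le k\le n/2$, are independent and the nonreal $\hat W_k$ are circularly symmetric. Give $B$ and $\hat W_0$ their true variances, and give $\hat W_k$ variance $v_k=|1-z_k|^{-2(1-a)}$ for $0<k<n$. Twice the divergence of $P$ from this law is
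$$
\sum_{k=1}^{n-1}\Big(\frac{E_P|\hat W_k|^2}{v_k}-1+\log v_k\Big)+\log\operatorname{Var}B+\log\operatorname{Var}\hat W_0-\log\det\operatorname{Cov}(W_0,\dots,W_n). \tag{4}
$$
The determinant is a product of prediction variances, so it is at least one. Also $\prod_{k=1}^{n-1}|1-z_k|=n$, $\operatorname{Var}B\le C$ and $\operatorname{Var}\hat W_0\le Cn$.

Let $\gamma$ and $\tilde\gamma$ be the Fourier coefficients of $|1-e^{i\lambda}|^{-2(1-a)}$ and of its reciprocal. For $h\ne0$, the covariance formula of Hosking (1981) gives
$$
0<\gamma(h)\le C|h|^{1-2a},\qquad 0<-\tilde\gamma(h)\le C|h|^{2a-3}.
$$
Moreover $\sum_h\gamma(h)\tilde\gamma(h)=1$, since the two functions have product one. Therefore
$$
\begin{aligned}
\sum_{k=1}^{n-1}\frac{E_P|\hat W_k|^2}{v_k}
&=\sum_{|h|<n}(n-|h|)\gamma(h)\sum_{l\equiv h\ (\mathrm{mod}\ n)}\tilde\gamma(l)
\le\sum_{|h|<n}(n-|h|)\gamma(h)\tilde\gamma(h)\\
&=n+\sum_{h\ne0}\min(|h|,n)\,\gamma(h)|\tilde\gamma(h)|\le n+C\log n.
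\end{aligned}
$$
Thus (4) is at most $C\log n$.

For $k$ in the $j$th pool, $j\le m$, now replace $v_k$ and $v_{n-k}$ by $s(\lambda_j)^2/|1-z_k|^2$. This multiplies them by a factor in $[1,1+C/k]$, so it increases (4) by at most $C\log n$. Under the resulting law, (3) and rotation invariance give (2). Passing to $(B,y)$ cannot increase the divergence. ∎

From now on we fix $C_0>1$ and work under $Q$, conditionally on a value of $B$ with $1/C_0\le|B|\le C_0$. All estimates are uniform over these values. In particular,
$$
\rho(\lambda)\asymp\Big(\frac{m_0}{n\lambda}\Big)^a,\qquad\rho_j\asymp(m_0/j)^a. \tag{5}
$$
An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $\exp(-n^{\eta})$ for some $\eta>0$.

It suffices to prove each conclusion w.o.p. Indeed, every event $F$ satisfies
$$
P(F)\le\frac{d_{KL}(P,Q)+\log2}{\log\{1/Q(F)\}}.
$$
Apply this to the failure event intersected with $\{1/C_0\le|B|\le C_0\}$. Then let $C_0\to\infty$, using that $B$ is normal with variance in $[1,C]$.

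Let $f_j^*$ be the density of $y_j$ in (2), and let $f_j^0$ be the same density with $\rho_j$ replaced by zero. Under $f_j^0$, the last term of (2) is the logarithm of a Gamma$(K,1)$ variable. Comparing the underlying normal vectors gives
$$
H^2(f_j^*,f_j^0)\le C\min(1,\rho_j^2). \tag{6}
$$

### B. Approximation by normal mixtures

For $\rho\ge0$ put $\omega=1+\rho$, and define $z$ by $\|\rho\mathbf e+Z\|=\omega e^{z/\omega}$. Let $g_\rho$ be the density of $z$. With $r=\omega e^{z/\omega}$, polar coordinates give
$$
g_\rho(z)=\frac{2r^{2K}}{(K-1)!\,\omega}\,e^{-\zeta^2}\,\Psi(2r\rho),\qquad\zeta=r-\rho=1+\int_0^ze^{v/\omega}dv.
$$
Here $\Psi$ is the Laplace transform of the probability density proportional to $\{v(2-v)\}^{K-3/2}$ on $(0,2)$. Consequently
$$
\Psi(x)\asymp(1+x)^{1/2-K},\qquad |x^k\Psi^{(k)}(x)|\le C_k\Psi(x).
$$

Since $r^2\le(1+2r\rho)(1+\zeta^2)$ and $e^{z/\omega}\le1+|\zeta|$, we have
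$$
g_\rho(z)\le C\min(1,e^{z/\omega})\,e^{-\zeta^2/2}.
$$
Furthermore, $|\zeta-1|\ge|z|/2$ for $z\ge-\omega$, and $|\zeta-1|\ge\omega/2$ for $z\le-\omega$. Put $\Xi=1+|z|+|\zeta|$. Using $|z|/\omega+\omega^2\ge|z|^{2/3}$, we obtain, uniformly in $\rho$,
$$
g_\rho(z)\le Ce^{-\Xi^{2/3}/C},\qquad\Pr(|z|/\omega>v)\le Ce^{-v/C}. \tag{7}
$$

Next regard $t=\log\rho$ and $z$ as the variables. Every derivative of positive order of $\log\omega$, $\log r$, $\log(r\rho)$ and $\zeta$ is bounded by a polynomial in $\Xi$. Every derivative of positive order of $x\mapsto\log\Psi(e^x)$ is bounded. Hence
$$
|\partial_t^i\partial_z^kg_\rho(z)|\le C_{ik}\,\Xi^{C_{ik}}g_\rho(z). \tag{8}
$$

We shall use the Euler–Maclaurin bound
$$
\Big|\eta\sum_{l\in\mathbb Z}F(x+l\eta)-\int F\Big|\le C_p\,\eta^p\int|F^{(p)}|, \tag{9}
$$
valid for Schwartz functions $F$ and integers $p\ge1$.

**Lemma 2.** *Fix $0<\varepsilon\le1/10$ and put $\varsigma=n^{-\varepsilon}$. There are $R\le3\varsigma^{-3}$ points $z_1,\dots,z_R\in[-1/\varsigma,1/\varsigma]$ and probability vectors $(q_k(\rho))_{k\le R}$ such that, for all $\rho\ge0$,*
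$$
\Big\|g_\rho-\sum_kq_k(\rho)N(z_k,\varsigma^2)\Big\|_1\le n^{-2},\qquad q_R(\rho)\ge\varsigma^2/C.
$$
*Each $\sqrt{q_k}$ is $C$-Lipschitz in $\log\rho$.*

*Proof.* Fix an integer $p>4/\varepsilon$ and set
$$
g^\circ=\sum_{k<p}\frac{(-\varsigma^2/2)^k}{k!}\,\partial_z^{2k}g_\rho.
$$
Expand $v\mapsto g_\rho*N(0,v)$ about $v=\varsigma^2$ and evaluate at zero. The heat equation and (7)–(8) give
$$
\|g_\rho-g^\circ*N(0,\varsigma^2)\|_1\le C\varsigma^{2p}.
$$
By (9), replacing this convolution by its Riemann sum over $\varsigma^2\mathbb Z$ costs at most $C\varsigma^p$ in $L^1$. By (7)–(8), dropping the grid points outside $[-1/\varsigma,1/\varsigma]$ costs less than any power of $1/n$. Enumerate the remaining points so that $z_R=0$.

By (8), $|g^\circ-g_\rho|\le C\varsigma^2\Xi^Cg_\rho$. Thus $g^\circ$ can be negative only where $\Xi$ exceeds a positive power of $n$, and there $|g^\circ|\le n^{-4}$. Take $q_k$ proportional to $\varsigma^2\{g^\circ(z_k)+n^{-4}\}$. The normalising constant is $1+O(n^{-3})$, which proves the approximation. The bound on $q_R$ follows from $g_\rho(0)\ge1/C$.

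By (7)–(8), each $q_k$ has a uniformly bounded second derivative in $t\in\mathbb R$. A nonnegative function on $\mathbb R$ satisfies Glaeser's inequality $(q')^2\le2q\sup|q''|$. This gives the Lipschitz bound. ∎

### C. Lower bounds on the marginal likelihood

Let $f_j$ be the density of $y_j$ under the working model. For a set $\mathcal A$ of parameters, put
$$
\mathcal M(\mathcal A)=\int_{\mathcal A}\prod_j\frac{f_j(y_j)}{f_j^*(y_j)}\,d\Pi.
$$
Write $\mathcal M$ for the integral over the whole space, so that $\Pi(\mathcal A\mid y)=\mathcal M(\mathcal A)/\mathcal M$.

**Lemma 3.** *Let $\kappa>\kappa_0$ and $\eta>0$.*

*(a) Under Assumption 4, $\mathcal M\ge\exp(-n^{\tau+\eta})$ w.o.p., where*
$$
\tau=\max\Big\{\frac\kappa2,\ \frac{2a\kappa_0}{2a+1}\Big\}.
$$

*(b) Under Assumption 4, or with a fixed inverse gamma width, $\mathcal M(\mathcal V_L)\ge\exp(-n^{\kappa_0+\eta})$ w.o.p. for each $L>\pi^2/6$.*

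*Proof.* **Step 1: a likelihood bound.** Suppose that all parameters in a set $\mathcal B$ satisfy
$$
\sum_jH^2(f_j,f_j^*)\le U,\qquad f_j(y)\ge n^{-6}\ \text{ for all $j$ and $|y|\le n$}, \tag{10}
$$
where $U$ is at least a positive power of $n$. We claim that w.o.p.
$$
\mathcal M(\mathcal B)\ge\Pi(\mathcal B)\,e^{-CU\log n}. \tag{11}
$$
By (5) and (7), $f_j^*\le n$, and the event $F=\{\max_j|y_j|\le n\}$ holds w.o.p. Put $p=1/\log n$ and $v=(f_j/f_j^*)^{1/2}$. Then
$$
v^{-2p}\,1\{|y|\le n\}\le1+2p(1-v)+C(1-v)^2.
$$
For $v\ge1/2$ this is Taylor's formula. For $v<1/2$ the left side is at most $e^7$. The right side has expectation at most $1+CH^2(f_j,f_j^*)$. Independence and Jensen's inequality give
$$
E\big[1_F\{\mathcal M(\mathcal B)/\Pi(\mathcal B)\}^{-p}\big]\le e^{CU}.
$$
Markov's inequality proves (11).

**Step 2: prior mass of boxes.** We shall specify $c$, $d$, $\xi$ and at most $n^2$ initial sticks. Each specified scalar may then vary by $n^{-20}$ within the parameter space. Restrict any beta parameters and $\sigma_\mu$ to a compact set of positive prior probability, and condition on them.

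Under Assumption 4, the density of $\xi$ is of order $\min(\xi^{-1/2},\xi^{-5/2})$. A fixed inverse gamma density also has a polynomial upper tail. In the constructions below, the box for $(c,d,\xi)$ therefore has probability at least $n^{-C}$. The box for a stick with $1/n\le\sigma_1,\sigma_2\le n$ has probability at least
$$
n^{-C}\exp\{-C(1+\mu^2)(1+\sigma_1^{-2}+\sigma_2^{-2})\}. \tag{12}
$$
A *background stick* has $V=n^{-4}$ and atom $(1/2,0,n,n)$. Such sticks will ensure the second condition in (10).

**Step 3: a fit with slope zero.** Put $M=n^\tau$, $\xi=M/n$ and $c=d=0$. Define
$$
A(\lambda)=\log\frac{s(\lambda)^2\{1+\rho(\lambda)\}^2}{2\pi},\qquad S(\lambda)=\frac2{1+\rho(\lambda)}.
$$
Then $f_j^*$ is the density of $A(\lambda_j)+S(\lambda_j)z$ with $z\sim g_{\rho_j}$.

Let primes denote derivatives in $\log\lambda$. Since $s\rho$ is constant and $0\le(\log s)'\le1$, we have $|A'|\le S$, $|(\log S)'|\le1$ and $|(\log\rho)'|\le1$. The normal densities
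$$
N_k(\lambda)=N\big(A(\lambda)+S(\lambda)z_k,\ S(\lambda)^2\varsigma^2\big)
$$
are therefore $C\varsigma^{-2}$-Lipschitz in $\log\lambda$ for the Hellinger distance.

With $q_k=q_k(\rho(\lambda))$, set
$$
\Gamma_k(\lambda)=\log\Big(1+\frac{q_k}{\sum_{i>k}q_i}\Big)\quad(k<R),\qquad\Gamma_R=4\log n.
$$
By Lemma 2, $\Gamma_k\le C\log n$, and $\sqrt{\Gamma_k}$ is $n^{O(\varepsilon)}$-Lipschitz in $\log\lambda$.

Begin with background sticks at the knots $\xi\mathbb Z\cap[0,\lambda_m]$. Their total weight at each $\lambda_j$ is of order $n^{-4}$. Follow them with blocks $k=1,\dots,R$. Block $k$ has one stick at each knot $\psi\in\varsigma\xi\mathbb Z\cap[\xi,2\lambda_m]$. Its atom has $\alpha=1-n^{-4}$, first component $N_k(\psi)$ and $\sigma_2=1$. Its value $V$ solves
$$
\varsigma^{-1}\int F_V=\Gamma_k(\psi),\qquad F_V(x)=-\log(1-Ve^{-x^2}).
$$
The solution satisfies $V\le C\varsigma\log n\le1/2$.

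Consider $j$ with $\lambda_j\ge2\xi/\varsigma$, and let
$$
\tilde\Gamma_k=-\sum_{h\in\text{block }k}\log\{1-V_hw_h(\lambda_j)\}.
$$
All grid knots within $\xi/\varsigma$ of $\lambda_j$ are present, and they satisfy $|\log(\psi/\lambda_j)|\le M/(\varsigma j)$. The other knots contribute less than any power of $1/n$.

The function $F_V$ increases with $V$, and (9) applies to it uniformly for $V\le1/2$. Hence, up to $O(n^{-5})$, $\tilde\Gamma_k$ lies between the smallest and largest values of $\Gamma_k$ at the nearby knots. It follows that
$$
\big|\tilde\Gamma_k^{1/2}-\Gamma_k(\lambda_j)^{1/2}\big|\le n^{O(\varepsilon)}M/j. \tag{13}
$$

Up to a factor $1+O(n^{-4})$, block $k$ has total weight
$$
\exp\Big(-\sum_{i<k}\tilde\Gamma_i\Big)\big(1-e^{-\tilde\Gamma_k}\big).
$$
The square root of this expression is 1-Lipschitz in each $\tilde\Gamma_i^{1/2}$. With $\Gamma_i(\lambda_j)$ in place of $\tilde\Gamma_i$, the expression equals $q_k$ for $k<R$ and $(1-n^{-4})q_R$ for $k=R$. The background sticks, the second components of the block atoms, and the unspecified sticks have total weight $O(n^{-4})$.

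Now replace each nearby $N_k(\psi)$ by $N_k(\lambda_j)$, using convexity of $H^2$. Then replace the block weights by $q_k$, using (13). Lemma 2 yields
$$
H(f_j,f_j^*)\le n^{O(\varepsilon)}M/j.
$$
Both $\xi$ and all specified scales are at least $1/n$. Moving within the box therefore changes $f_j$ by $O(n^{-4})$ in $L^1$, and the bound persists. At most $M/\varsigma$ indices have $\lambda_j<2\xi/\varsigma$, and for these we use $H^2\le2$. Thus (10) holds with $U=n^{O(\varepsilon)}M$.

All specified locations are $O(1/\varsigma)$. By (5), (12) and $2a>1$,
$$
-\log\Pi(\mathcal B)\le n^{O(\varepsilon)}\sum_\psi\{1+\rho(\psi)^2\}\le n^{O(\varepsilon)}\Big\{\frac mM+\Big(\frac{m_0}M\Big)^{2a}\Big\}\le n^{O(\varepsilon)}M,
$$
where the sum runs over the knots of one block. The last inequality follows from the definition of $\tau$. Taking $\varepsilon$ small in (11) proves (a).

**Step 4: a fit with slope $d_0$.** By Lemma 2, $\sum_kq_k(0)N(2z_k,4\varsigma^2)$ is within $n^{-2}$ in $L^1$ of the log-gamma density. Both have negligible tails beyond $4/\varsigma$. So the mean $\bar\mu$ of the mixture is bounded, and its variance tends to the log-gamma variance $\sum_{i\ge K}i^{-2}\le\pi^2/6$.

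A mean-zero law on $R$ points is a mixture of at most $R$ mean-zero laws on one or two points. To see this, repeatedly pair a positive point with a negative point until one is exhausted. The centred normal mixture is therefore a mixture of at most $R$ densities $b(\cdot;\theta)$ with $|\mu|\le4/\varsigma$ and $\sigma_1=\sigma_2=2\varsigma$. Label their components so that $\alpha\le1/2$.

Take $d=d_0$, $c=\bar\mu-\log2\pi$ and $\xi=n^{10}$, so that all kernels equal $1-O(n^{-20})$. Use one background stick, followed by one stick for each of these atoms, all with knot $1$. Choose the $V_h$ that reproduce the mixture weights in ordinary stick-breaking, the last being one.

Throughout the box, $\|f_j-f_j^0\|_1\le2n^{-2}$. By (5), (6) and $2a>1$, condition (10) holds with $U=Cm_0$. By (12), the box has probability at least $\exp(-n^{O(\varepsilon)})$.

The specified sticks contribute at most $\pi^2/6+o(1)$ to the error variance, uniformly in $\lambda$. The others contribute at most $Cn^{-20}\Sigma$, where
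$$
\Sigma=\sum_h\Big(\sigma_{1h}^2+\sigma_{2h}^2+\frac{\mu_h^2}{1-\alpha_h}\Big)\prod_{l<h}(1-V_l/2)
$$
and both indices run over unspecified sticks. For small $p>0$, subadditivity of $x^p$ gives $E\Sigma^p\le C$. So $\Sigma\le n$ with conditional probability at least $1/2$, and this part of the box lies in $\mathcal V_L$. Applying (11) with small $\varepsilon$ proves (b). ∎

### D. Upper bounds on the marginal likelihood

Let $P_\vartheta$ be the law of $y$ under the working model with parameter $\vartheta$. We use the following consequence of Fubini's theorem and Markov's inequality. If $F$ holds w.o.p. and $U$ is at least a positive power of $n$, then
$$
\int_{\mathcal A}P_\vartheta(F)\,d\Pi\le e^{-U}\quad\Longrightarrow\quad\mathcal M(\mathcal A)\le e^{-U/2}\ \text{ w.o.p.} \tag{14}
$$

Let $h_*$ be the first index with $\sum_{h\le h_*}V_h\ge n^2/\min(\xi,1)$, and define
$$
\mathcal G=\Big\{\sum_{h>h_*}p_h(\lambda_j)\le1/n\ \text{ for all }j\Big\}.
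$$
Given $\xi$ and $(V_h)$, the knots are independent and $Ew_h(\lambda_j)\ge\min(\xi,1)/C$. The weight remaining after $h_*$ therefore has expectation at most $e^{-n^2/C}$. Hence $\Pi(\mathcal G^c)\le e^{-2n}$, and by (14),
$$
\mathcal M(\mathcal G^c)\le e^{-n}\quad\text{w.o.p.} \tag{15}
$$

In the next two lemmas, $\kappa>\kappa_0$ and $M'=n^{\tau'}$ with $0<\tau'<\kappa$. They hold for any prior on $\xi$.

**Lemma 4.** *With overwhelming probability,*
$$
\mathcal M\big(\mathcal G\cap\{\xi\le M'/n\}\big)\le\exp\Big(-\frac m{CM'\log n}\Big).
$$

*Proof.* Select $G\asymp m/(M'\log n)$ indices in $[m/2,m]$, spaced at least $M'\log n$ apart. At these indices $\rho_j\to0$ and $A(\lambda_j)-A(\lambda_m)$ is bounded. By (7), each selected response falls outside
$$
\mathcal I=[A(\lambda_m)-T,\ A(\lambda_m)+T]
$$
with probability at most $Ce^{-T/C}$.

A draw from $b(\cdot;\theta)$, with $\theta$ drawn from the prior, falls outside any given interval of length $2T$ with probability at least
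$$
p_T=\tfrac12\,\Pi\{\min(\sigma_1,\sigma_2)\ge2T\}.
$$
This also holds conditionally on $\sigma_\mu$. Since $p_T$ decays polynomially, we can fix $T$ with $Ce^{-T/C}\le p_T/8$. Let $F$ be the event that at most $p_TG/4$ selected responses fall outside $\mathcal I$. It holds w.o.p. by Hoeffding's inequality.

Now draw parameters from the prior, and generate each response by first choosing a label $h$ with probability $p_h(\lambda_j)$. Condition on $(\xi,V,\psi)$ in $\mathcal G\cap\{\xi\le M'/n\}$. Put $\Delta=M'(\log n)/n$ and $v=\Delta/\xi\ge\log n$. The chosen knot is farther than $\Delta$ from $\lambda_j$ with probability at most
$$
1/n+(n^2/\xi+1)e^{-v^2}\le1/n+2n^3ve^{-v^2}\le2/n.
$$
The labels are conditionally independent. Except with probability $e^{-G/C}$, at least $G/2$ selected responses therefore choose nearby knots. Their labels are distinct, because the selected frequencies are more than $2\Delta$ apart.

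Condition also on the labels, $c$, $d$ and $\sigma_\mu$. These responses use independent atoms, so they fall outside $\mathcal I$ independently, each with probability at least $p_T$. Hence $F$ has probability at most $e^{-G/C}$, and (14) applies. ∎

For $j<j'$ define the pairwise slope
$$
T_{jj'}=\frac{y_j-y_{j'}}{x_{j'}-x_j}.
$$

**Lemma 5.** *Fix $d_*\in\mathbb R$ and $\delta,\eta>0$. Suppose there are $J$ disjoint pairs of indices with $0<j'-j\le M'/\log n$, where $J$ is at least a positive power of $n$. Suppose that each pair satisfies*
$$
Q(T_{jj'}>d_*+\delta)\le\tfrac12-\eta,\qquad Q(T_{jj'}<d_*-\delta)\le\tfrac12-\eta.
$$
*Then w.o.p.*
$$
\mathcal M\big(\mathcal G\cap\{\xi>M'/n,\ |d-d_*|\ge\delta\}\big)\le e^{-J/C}.
$$

*Proof.* Fix a parameter in this set and one of the pairs. Then $|\lambda_j-\lambda_{j'}|\le C\xi/\log n$.

Couple the two labels through common independent uniform variables $U_h$, taking at frequency $\lambda$ the first $h$ with $U_h\le V_hw_h(\lambda)$. The labels differ with probability at most
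$$
\frac1n+\sum_{h\le h_*}V_h\,|w_h(\lambda_j)-w_h(\lambda_{j'})|\prod_{l<h}\{1-V_lw_l(\lambda_j)\}.
$$
If $|\psi_h-\lambda_j|\le3\xi\sqrt{\log n}$, the difference of kernels is at most $Cw_h(\lambda_j)/\sqrt{\log n}$. Otherwise both kernels are at most $n^{-8}$. Since $\sum_{h\le h_*}V_h\le2n^3$, the displayed probability is at most $C/\sqrt{\log n}$.

Under $P_\vartheta$, the errors $u_j$ and $u_{j'}$ are thus independent continuous variables whose laws differ by $o(1)$ in total variation. Each of the events $T_{jj'}>d$ and $T_{jj'}<d$ has probability $1/2+o(1)$, uniformly.

Let $F$ be the event that at most $(1-\eta)J/2$ slopes exceed $d_*+\delta$ and at most that many lie below $d_*-\delta$. By Hoeffding's inequality, $F$ holds w.o.p., and $P_\vartheta(F)\le e^{-J/C}$ whenever $|d-d_*|\ge\delta$. Apply (14). ∎

### E. Proof of Theorem 1

**Part (a).** Let $\tau$ be as in Lemma 3. Since $\kappa<2\kappa_0$, we have $\kappa/2\le\tau<\kappa_0$. We also have
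$$
a(\tau-\kappa_0)+2\tau-\kappa<0. \tag{16}
$$
This is immediate if $\tau=\kappa/2$. Otherwise the left side equals $3a\kappa_0/(2a+1)-\kappa$, which is negative because $a<1$ and $\kappa>\kappa_0$.

For a small $\beta>0$, put
$$
M'=n^{\kappa-\tau-\beta},\qquad J_0=\lfloor n^{\tau+\beta}\rfloor,\qquad g=\lfloor M'/\log n\rfloor.
$$
Then $g\to\infty$, $g=o(J_0)$ and $J_0=o(m_0)$. Split $(J_0,2J_0]$ into runs of length $2g$, discarding any remainder. Pair each index in the first half of a run with the index $g$ places later. This gives at least $J_0/3$ disjoint pairs, each with $x_{j'}-x_j\asymp g/J_0$.

By (2) and (5), uniformly over these indices,
$$
y_j-\log\frac{KB^2}{2\pi n}=2\log\|\mathbf e+Z_j/\rho_j\|=O_Q\{(J_0/m_0)^a\}.
$$
It follows that
$$
T_{jj'}=O_Q\big(n^{a(\tau-\kappa_0)+2\tau-\kappa+(a+2)\beta}\log n\big).
$$
By (16), this tends to zero if $\beta$ is small enough. Lemma 5 therefore applies with $d_*=0$.

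Since $m/M'\asymp n^{\tau+\beta}$, Lemmas 4 and 5 and (15) give, w.o.p.,
$$
\mathcal M(|d|\ge\delta)\le\exp\{-n^{\tau+\beta}/(C\log n)\}.
$$
Lemma 3(a) gives $\mathcal M\ge\exp(-n^{\tau+\beta/2})$ w.o.p. The ratio tends to zero, and Section A transfers this conclusion to $P$.

**Part (b).** Take $M'=n^{\kappa/2}$ and $J=\lfloor M'/\log n\rfloor$. Use the pairs $(j,j+J)$ with $J<j\le2J$. For these pairs $x_{j+J}-x_j\asymp1$. Since $\kappa/2>\kappa_0$, we also have $\rho_j\to0$ uniformly over $j>J$.

Under $f_j^0\otimes f_{j+J}^0$, the variable $(x_{j+J}-x_j)(T_{j,j+J}-d_0)$ is the difference of two independent log-gamma variables. It has a fixed positive symmetric density. By (6), the hypothesis of Lemma 5 holds with $d_*=d_0$ and some $\eta>0$.

Lemmas 4 and 5 and (15) now give, w.o.p.,
$$
\mathcal M(|d-d_0|\ge\delta)\le\exp\{-n^{\kappa/2}/(C\log n)\}.
$$
Since $\kappa/2>\kappa_0$, Lemma 3(b) completes the proof. ∎

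### F. Proof of Theorem 2

**Part (a).** The least squares estimator is $\sum_jc_jy_j$, where
$$
\sum_jc_j=0,\qquad\sum_jc_jx_j=-1,\qquad|c_j|\le C(\log n)/m.
$$

Suppose $\kappa>\kappa_0$. The variable $\|\rho\mathbf e+Z\|^2$ is a Gamma$(K+N,1)$ mixture, with $N$ Poisson of mean $\rho^2$. Monotonicity and concavity of the digamma function give
$$
0\le E\log\|\rho\mathbf e+Z\|^2-E\log\|Z\|^2\le C\log(1+\rho^2).
$$
By (5), the bias is at most $Cm_0(\log n)/m\to0$. By (7), the centred responses have uniformly exponential tails. Bernstein's inequality shows that the estimator is within $\delta$ of $d_0$ w.o.p.

Suppose $\kappa<\kappa_0$. Then $\min_j\rho_j\ge n^{2\eta}$ for some $\eta>0$, while $\max_j\|Z_j\|\le n^\eta$ w.o.p. On this event all responses lie within $Cn^{-\eta}$ of one constant, so the estimator is $O(n^{-\eta}\log n)$.

**Part (b).** Use the pairs $(j,j+J)$ with $J=\lfloor m/3\rfloor$ and $J<j\le2J$. Under any parameter in $\mathcal V_L$, each slope has mean $d$ and a uniformly bounded second moment. Clip $T_{j,j+J}-d_0$ to a fixed symmetric interval, large enough that clipping changes its mean by at most $\delta/4$.

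Under $Q$, the clipped variables have mean $o(1)$, by symmetry and (6). Let $F$ be the event that their average has absolute value at most $\delta/2$. Hoeffding's inequality and (14) give, w.o.p.,
$$
\mathcal M\big(\mathcal V_L\cap\{|d-d_0|\ge\delta\}\big)\le e^{-m/C}.
$$
Divide by $\mathcal M(\mathcal V_L)$ and use Lemma 3(b) and $\kappa>\kappa_0$.

**Part (c).** Choose $\kappa_0<\tau'<\min(\kappa,1/2)$ and put $M'=n^{\tau'}$. The inverse gamma prior gives $\Pi(\xi\le M'/n)\le\exp(-n^{1-\tau'}/C)$. By (14), a bound of the same form holds w.o.p. for $\mathcal M(\xi\le M'/n)$.

For larger widths, use (15) and Lemma 5, with the pairs from the proof of Theorem 1(b) formed from this $M'$. This gives, w.o.p.,
$$
\mathcal M(|d-d_0|\ge\delta)\le\exp(-n^{1-\tau'}/C)+\exp\{-n^{\tau'}/(C\log n)\}.
$$
Both $1-\tau'$ and $\tau'$ exceed $\kappa_0$, so Lemma 3(b) completes the proof. ∎
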